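# Efficient algorithms for learning convex classes of functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F$ be any convex class of $[0,1]$-valued functions, to be learned from noise-free random examples with respect to the absolute loss. Suppose that an oracle maximizes linear functionals over the members of $\mathcal F$ that fit one given example. We describe a single randomized algorithm whose expected error in the prediction model is at most an absolute constant times the minimax error for $\mathcal F$, plus $\eta$. Its running time is polynomial in the sample size and $1/\eta$. We obtain the corresponding guarantee in the PAC model for every failure probability $\delta\le 1/8$. We also show that means and medians of arbitrary consistent hypotheses do not give such a guarantee, and that no algorithm has a constant-factor guarantee in terms of the noise-free minimax error plus the noise level.

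*Key words:* Computational learning theory, minimax error, convex classes, bounded variation, discrepancy, nonparametric regression.

## 1 Introduction

Many assumptions about an unknown function, such as monotonicity, smoothness and bounded variation, confine it to a convex class. It is then often easy to find a member of the class that agrees with the data, but such a function need not predict as well as possible. In this paper we show that, for noise-free examples and the absolute loss, the ability to optimize over a convex class suffices for predicting within a constant factor of the best possible error.

In the prediction model [14], a learner sees the values of a target $f\in\mathcal F$ at $m-1$ independent points from an unknown distribution, and predicts its value at one more. Let $M(\mathcal F,m)$ be the least worst-case expected absolute error attainable with unlimited computation. For functions of total variation at most 1, Posner and Kulkarni [20] obtained error $O(\frac{\log m}{m})$. Long [18] reached the optimal $O(\frac1m)$ in polynomial time with a rule that interpolates between neighboring examples. This rule depends on the ordering of the line.

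We give one algorithm that does this job for every convex class with an optimization oracle. Its expected error is at most
$$C\,M(\mathcal F,m)+\eta,$$
where $C$ is an absolute constant, and its running time is polynomial in $m$ and $1/\eta$ (Theorem 9). It is not told the minimax error or any dimension of $\mathcal F$. For a fixed class whose members are not determined by one example, the term $\eta$ can be absorbed into the constant. Linear programming supplies the oracle for total variation on a finite weighted graph, Lipschitz functions on a metric space, monotone functions on a partial order, and convex hulls of halfspaces or boxes in a fixed dimension. The constant is large, and the hypothesis need not belong to $\mathcal F$.

Earlier general methods give up either efficiency or the constant factor. The algorithms of [5,4] use one-inclusion graphs, which can be exponentially large or infinite. Oracle-efficient algorithms for regression are given in [10], and aggregation of consistent hypotheses is studied in [15]. These works control one scale of error at a time. Adding up even optimal single-scale bounds loses a factor of $\log m$ already for bounded variation, since all scales between $1/m$ and 1 contribute equally. We know of no earlier polynomial-time algorithm that is within a constant factor of optimal for all convex classes.

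For $\{0,1\}$-valued classes, voting among consistent hypotheses is optimal [13,17,2], so one might expect a mean or median to suffice here. Proposition 2 shows that these can be worse than optimal by an arbitrarily large factor.

Our algorithm predicts with a difference quotient of the values of two optimization problems with random linear objectives. This is related to random playout in online learning [8,21] and to the use of Steiner points for chasing nested convex bodies [6]. Independent random coefficients would lead to a bound in terms of Rademacher complexity, which is too large. We instead draw an objective that varies little over the class but still has large entropy. Its existence follows from volume estimates of the kind used in [23,9].

Entropy only makes the coefficient of an *average* point unpredictable, and the remaining points may carry most of the error. The main new step is to copy the points along a binary tree, in the manner of a scenario tree in stochastic programming [24]. This lets us give the points any desired weights without increasing the complexity of the class. Boosting [11] then covers every point. It needs no additional examples, because the choice of weights does not use the labels being predicted.

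Using a conversion from [1], we also attain the minimax error in the PAC model to within a constant factor and an additive $\eta$, including its dependence on $\delta\le1/8$ (Theorem 11).

## 2 Preliminaries

Let $X$ be countable and let $\mathcal F$ be a nonempty convex set of functions from $X$ to $[0,1]$. Learning algorithms may be randomized. Define
$$M(\mathcal F,m)=\inf_A\ \sup_{f\in\mathcal F,\,D}\ \mathbf E\,|h(x_m)-f(x_m)|,$$
where $x_1,\dots,x_m$ are independent draws from $D$ and $h$ is the output of $A$ on the first $m-1$ labeled points. Let $\epsilon(\mathcal F,m,\delta)$ be the infimum of the $\epsilon$ for which some algorithm, given $m$ examples, achieves $\int|h-f|\,dD\le\epsilon$ with probability at least $1-\delta$ for all $f\in\mathcal F$ and all $D$.

For an example $e=(x_0,y_0)$ consistent with $\mathcal F$ and for $\vec x\in X^n$, let $K(e,\vec x)$ be the closure of
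$$\{(f(x_1),\dots,f(x_n)):f\in\mathcal F,\ f(x_0)=y_0\}.$$
An *optimization oracle* takes $e$, $\vec x$, a rational vector $z$ and a tolerance $\alpha>0$. It returns a rational vector, of polynomial length, that is within $\alpha$ of $K(e,\vec x)$ and whose inner product with $z$ is within $\alpha$ of the maximum over that set. A call counts as one step. Our algorithms pass one example to the oracle and read the other labels to finite precision.

Write $P_I$ for projection onto the coordinates in $I$, and $\mathrm{vol}$ for volume in the ambient coordinate space. Zero-dimensional volume is 1. For a nonempty compact convex $K\subseteq\mathbf R^n$, define its *box width* by
$$W(K)=\sup\Big\{\sum_{i\in I}\gamma_i:\ \prod_{i\in I}[a_i,a_i+\gamma_i]\subseteq P_IK\Big\},$$
where the supremum is over all $I$, all real $a_i$ and all $\gamma_i>0$. Let $W_n(\mathcal F)$ be the supremum of $W(K(e,\vec x))$ over $e$ and $\vec x\in X^n$. It is nondecreasing in $n$.

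The displayed box lies in $P_IK$ as soon as, for each $J\subseteq I$, some $u\in K$ has $u_i\ge a_i+\gamma_i$ on $J$ and $u_i\le a_i$ on $I\setminus J$. Indeed, every linear functional then has a maximum over $P_IK$ at least as large as its maximum over the box. One consequence is
$$W(K+[-\alpha,\alpha]^n)\le W(K)+2\alpha n.\tag{1}$$

We will use three known results.

**Lemma 1 ([14])** *If $B\subseteq\{0,1\}^k$ has VC-dimension $d$, then at most $d|B|$ unordered pairs of its elements differ in exactly one coordinate.*

**Lemma 2 ([22,16])** *Every convex body $A\subseteq\mathbf R^N$ has $\mathrm{vol}(A-A)\le4^N\mathrm{vol}(A)$. If $Q\subseteq\mathbf R^N$ is an origin-symmetric convex body with polar $Q^\circ$, then $\mathrm{vol}(Q)\,\mathrm{vol}(Q^\circ)\ge\pi^N/N!$.*

The second statement is Kuperberg's form of the Bourgain–Milman inequality.

**Lemma 3 ([11]; see [7, Theorem 2.2])** *Let $c>0$ and $s^1,\dots,s^T\in[0,2]^n$. Let $q^t$ be the probability vector with $q_i^t$ proportional to $\exp(-c\sum_{r<t}s_i^r)$. Then*
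$$\sum_{t=1}^T\langle q^t,s^t\rangle\le\min_i\sum_{t=1}^Ts_i^t+\frac{\ln n}{c}+\frac{cT}{2}.$$

## 3 The prediction model

We first consider a leave-one-out problem. A vector $y$ lies in a known compact convex set $K\subseteq\mathbf R^n$, and each coordinate must be predicted from the others. Our goal is a total error of $O(W(K))$.

The next lemma is in the spirit of [23].

**Lemma 4** *Every nonempty compact convex $A\subseteq\mathbf R^k$, $k\ge1$, satisfies $\mathrm{vol}(A)\le(4W(A))^k/k!$.*

**Proof:** In Appendix A. □

For a compact convex $A\subseteq\mathbf R^N$, let
$$w_A(z)=\max_{u,u'\in A}\langle z,u-u'\rangle .$$
For $V>0$, let $\rho_{A,V}$ be the distribution on $[-1,1]^N$ with density proportional to $\exp(-Nw_A(z)/V)$. This density is log-concave. We write $H$ for differential entropy.

**Lemma 5** *Let $Z$ have distribution $\rho_{A,V}$. Then $\mathbf E\,w_A(Z)\le V$. If $V\ge W(A)$, then also $H(Z)\ge N(\ln2-8)$.*

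**Proof:** Let $\Phi(\beta)=\int_{[-1,1]^N}e^{-\beta w_A(z)}dz$. Since $w_A$ is homogeneous,
$$\beta^N\Phi(\beta)=\int_{[-\beta,\beta]^N}e^{-w_A(z)}dz,$$
which is nondecreasing in $\beta$. Its logarithmic derivative at $\beta=N/V$ is $V-\mathbf E\,w_A(Z)$. This proves the first claim.

For the second, rescale $A$ so that $V=1$. Let $B$ be the unit ball of $\ell_1^N$ and let $Q=\mathrm{conv}(B\cup(A-A))$. Then
$$Q^\circ=\{z\in[-1,1]^N:w_A(z)\le1\}.$$
Adding coordinate segments to $A$ one at a time, and then applying Lemma 4, gives
$$\mathrm{vol}\big(A+[-\tfrac1N,\tfrac1N]^N\big)=\sum_I\Big(\frac2N\Big)^{N-|I|}\mathrm{vol}(P_IA)\le\Big(\frac2N\Big)^N\sum_I\frac{(2N)^{|I|}}{|I|!}\le\Big(\frac{4e^2}{N}\Big)^N.$$
Rounding toward zero puts each point of $B$ within $\ell_\infty$ distance $1/N$ of some $v/N$ with $v\in\mathbf Z^N$ and $\|v\|_1\le N$. There are at most $2^N\binom{2N}{N}\le8^N$ such $v$. Thus $\mathrm{vol}(A+B)\le(32e^2/N)^N$.

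Since $Q\subseteq(A+B)-(A+B)$, Lemma 2 gives $\mathrm{vol}(Q)\le(128e^2/N)^N$, and then
$$\mathrm{vol}(Q^\circ)\ge\Big(\frac{\pi}{128e^2}\Big)^N\ge(2e^{-7})^N.$$
Hence $\Phi(N)\ge(2e^{-8})^N$. The density of $Z$ is at most $1/\Phi(N)$ everywhere, so $H(Z)\ge\ln\Phi(N)$. □

We now describe the copying. Assign a nonnegative integer *level* $\ell(i)$ to each coordinate of $K$, and let $L$ be the largest level. Introduce a variable $u_{i,\nu}$ for each $i$ and each binary string $\nu$ of length $\ell(i)$. There are $N=\sum_i2^{\ell(i)}$ variables.

A *leaf* $\lambda\in\{0,1\}^L$ selects a vector $u^\lambda\in\mathbf R^n$. Its $i$th coordinate is $u_{i,\nu}$, where $\nu$ is the prefix of $\lambda$ of length $\ell(i)$. Define
$$K^\ell=\{u\in\mathbf R^N:u^\lambda\in K\text{ for every leaf }\lambda\},\qquad A^\ell=\{(2^{-\ell(i)}u_{i,\nu})_{i,\nu}:u\in K^\ell\}.$$
Both sets are compact and convex. For $y\in K$, the vector $\tilde y$ with $\tilde y_{i,\nu}=y_i$ belongs to $K^\ell$.

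**Lemma 6** $W(A^\ell)\le W(K)$.

**Proof:** Suppose the projection of $A^\ell$ onto a set $J$ of variables contains a box with sides $\gamma_{i,\nu}$. Fix a leaf $\lambda$, and let $J_\lambda$ consist of the $(i,\nu)\in J$ for which $\nu$ is a prefix of $\lambda$. These pairs have distinct indices $i$. The projection of $K$ onto those indices contains a box with sides $2^{\ell(i)}\gamma_{i,\nu}$. Therefore
$$\sum_{(i,\nu)\in J_\lambda}2^{\ell(i)}\gamma_{i,\nu}\le W(K).$$
Average over $\lambda$. Each $(i,\nu)\in J$ belongs to $J_\lambda$ for a fraction $2^{-\ell(i)}$ of the leaves. □

Fix $\ell$ and $V$, and renumber the coordinates so that $\ell(1)\le\dots\le\ell(n)$. For $y\in K$ and $z\in\mathbf R^N$, define
$$\Psi_i(z)=\max\Big\{\sum_{k\ge i}\sum_\mu2^{-\ell(k)}z_{k,\mu}u_{k,\mu}:\ u\in K^\ell,\ u_{k,\mu}=y_k\text{ for all }k<i\text{ and all }\mu\Big\}.\tag{2}$$
Write $z_{>i}$ for the list of all $z_{k,\mu}$ with $k>i$. Consider the following experiment for coordinate $i$.

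1. Draw $Z$ from $\rho_{A^\ell,V}$ and, independently, a uniform string $\nu$ of length $\ell(i)$. Put $\tau=Z_{i,\nu}$.
2. Draw $\tau'$ afresh from the conditional distribution of $\tau$ given $\nu$ and $Z_{>i}$.
3. Let $Z'$ be $Z$ with its $(i,\nu)$ entry replaced by $\tau'$.

Define
$$s_i=\mathbf E|\tau-\tau'|,\qquad b_i=2^{\ell(i)}\,\mathbf E\big[\operatorname{sign}(\tau-\tau')\,(\Psi_i(Z)-\Psi_i(Z'))\big].$$
The number $s_i\in[0,2]$ does not depend on $y$, and $b_i$ depends only on $y_1,\dots,y_{i-1}$. We regard $b_i/s_i$ as a prediction of $y_i$ made with confidence $s_i$. The following lemma is the core of the analysis.

**Lemma 7** *For every $y\in K$,*
$$\sum_{i=1}^n|b_i-s_iy_i|\le2V.\tag{3}$$
*If $V\ge W(K)$, then*
$$\sum_{i=1}^n2^{\ell(i)}s_i\ge e^{-9}N.\tag{4}$$

**Proof:** Define
$$R_i(z)=\Psi_i(z)-\sum_{k\ge i}\sum_\mu2^{-\ell(k)}z_{k,\mu}y_k.$$
This is the value of (2) when $u_{k,\mu}$ is replaced by $u_{k,\mu}-y_k$ in the objective. We have $R_{n+1}=0$, and $R_1(z)\le w_{A^\ell}(z)$ because $\tilde y\in K^\ell$.

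Fix $i$. Every free variable in (2) is indexed by a string of length at least $\ell(i)$. Group these variables by their prefixes $\nu$ of length $\ell(i)$. The constraint at any leaf involves free variables from just one group. So the feasible set is a product over the groups, and $R_i(z)$ is a sum of separate maxima.

We obtain $R_{i+1}(z)$ by adding the constraint $u_{i,\nu}=y_i$ in each group. This can only lower that group's maximum. Consequently there are functions $\Delta_\nu\ge0$ with
$$R_i(z)-R_{i+1}(z)=2^{-\ell(i)}\sum_\nu\Delta_\nu(z_{i,\nu},z_{>i}).\tag{5}$$

Since $R_{i+1}$ depends only on $z_{>i}$, subtracting (5) at $Z'$ from (5) at $Z$ yields
$$2^{\ell(i)}(\Psi_i(Z)-\Psi_i(Z'))-(\tau-\tau')y_i=\Delta_\nu(\tau,Z_{>i})-\Delta_\nu(\tau',Z_{>i}).$$
The two terms on the right are nonnegative and identically distributed. Multiplying by $\operatorname{sign}(\tau-\tau')$ and taking expectations, we get
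$$|b_i-s_iy_i|\le2\,\mathbf E\,\Delta_\nu(\tau,Z_{>i})=2\,\mathbf E[R_i(Z)-R_{i+1}(Z)].$$
The sum over $i$ telescopes to at most $2\,\mathbf E\,w_{A^\ell}(Z)$. Lemma 5 now gives (3).

For (4), let $s_{i,\nu}$ be the expectation of $|\tau-\tau'|$ for a fixed $\nu$. A real random variable $\xi$ with a density satisfies
$$H(\xi)\le\ln(2e\,\mathbf E|\xi-\mathbf E\xi|),$$
by comparison with the Laplace distribution. Also $\mathbf E|\xi-\mathbf E\xi|\le\mathbf E|\xi-\xi'|$ for an independent copy $\xi'$. Applying these facts conditionally and using Jensen's inequality gives
$$H(Z_{i,\nu}\mid Z_{>i})\le\ln(2e\,s_{i,\nu}).$$
By Lemmas 5 and 6, the chain rule, subadditivity of entropy and concavity of the logarithm,
$$N(\ln2-8)\le H(Z)\le\sum_{i,\nu}H(Z_{i,\nu}\mid Z_{>i})\le N\ln\Big(\frac{2e}{N}\sum_{i,\nu}s_{i,\nu}\Big).$$
As $\sum_\nu s_{i,\nu}=2^{\ell(i)}s_i$, this is (4). □

Next we combine several level assignments so that every coordinate has constant average confidence.

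**Lemma 8** *There is a randomized algorithm with the following properties. Its input is an optimization oracle for a nonempty compact convex $K\subseteq[0,1]^n$, an index $i$, the coordinates other than the $i$th of some $y\in K$, and $\eta\in(0,1)$. In time polynomial in $n$ and $1/\eta$, it outputs $p_i\in[0,1]$. For every $y\in K$,*
$$\sum_{i=1}^n\mathbf E|p_i-y_i|\le C_0W(K)+\eta,\qquad C_0=64e^9.$$
*Moreover, $p_i$ is always within $\eta$ of the interval $P_{\{i\}}K$.*

**Proof:** Put $c=e^{-9}/16$ and $G=4e^9n$. For a probability vector $q$, let $\ell_q(i)$ be the least nonnegative integer with $2^{\ell_q(i)}\ge Gq_i$. Then $2^{\ell_q(i)}\le2Gq_i+1$. Hence $G\le N\le2G+n$, and the tree has $O(n)$ leaves. When $V\ge W(K)$, (4) implies $e^{-9}G\le2G\langle q,s\rangle+2n$, that is,
$$\langle q,s\rangle\ge4c.\tag{6}$$

Let $T=\lceil2\ln(2n)/c^2\rceil$. To *test* a value $V$, do the following for $t=1,\dots,T$.

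1. Let $q_i^t$ be proportional to $\exp(-c\sum_{r<t}\hat s_i^r)$.
2. Let $s^t$ be the vector of confidences for $\ell_{q^t}$ and $V$. Compute an estimate $\hat s^t\in[0,2]^n$ with each entry accurate to within $c$.
3. Reject $V$ if $\langle q^t,\hat s^t\rangle<3c$.

The algorithm tests $V=\alpha,2\alpha,4\alpha,\dots$ for a small $\alpha>0$, and keeps the first value that is not rejected. By (6), this value is at most $\max\{\alpha,2W(K)\}$. The tests use neither $y$ nor $i$. So in analyzing the runs for different $i$, we may assume that they all select the same $V$ and the same level assignments.

For the accepted $V$, Lemma 3 shows that $\frac1T\sum_t\hat s_i^t\ge2c$ for every $i$. Therefore
$$\bar s_i:=\frac1T\sum_ts_i^t\ge c.$$
Let $\bar b_i$ be the average of the $T$ corresponding values of $b_i$. It does not depend on $y_i$. The algorithm predicts $\bar b_i/\bar s_i$. By (3),
$$\sum_i\Big|\frac{\bar b_i}{\bar s_i}-y_i\Big|\le\frac1{cT}\sum_t\sum_i|b_i^t-s_i^ty_i|\le\frac{2V}{c}\le C_0W(K)+\frac{2\alpha}{c}.$$

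The computation consists of convex optimization and log-concave sampling in dimension $O(n)$. Appendix B checks that polynomial time suffices and accounts for the numerical errors and the final assertion. □

Define the learning algorithm $A^{\mathrm{cvx}}$ as follows. It sets aside its first example $e$. To predict at a point $x$, it arranges $x$ and the points of the other examples in a uniformly random order $\vec x$. It then runs the algorithm of Lemma 8 on $K(e,\vec x)$, with $i$ equal to the position of $x$.

**Theorem 9** *Let $\mathcal F$ be a convex class of $[0,1]$-valued functions with an optimization oracle, let $m\ge2$, and let $\eta\in(0,1)$. For every target in $\mathcal F$ and every distribution, the expected absolute error of $A^{\mathrm{cvx}}$ after $m-1$ noise-free examples is at most*
$$\frac{2C_0W_m(\mathcal F)}{m}+\eta\ \le\ 16C_0\,M(\mathcal F,m)+\eta.$$
*Each prediction takes time polynomial in $m$ and $1/\eta$.*

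**Proof:** Condition on $e$. The list $\vec x$ consists of $m-1$ independent draws, and the position of the test point is uniform and independent of the list. By Lemma 8, the expected error is at most $(C_0W_{m-1}(\mathcal F)+\eta)/(m-1)$. This gives the first bound. The second follows from Proposition 1 in Section 5. □

If $W_1(\mathcal F)>0$, the choice $\eta=W_1(\mathcal F)/m$ gives error $O(M(\mathcal F,m))$, in time polynomial in $m$ for fixed $\mathcal F$. If $W_1(\mathcal F)=0$, one example determines the target.

The theorem also gives explicit rates. If $P_IK$ contains a box with sides $\gamma_i$, then every vector $a$ supported on $I$ satisfies
$$\sum_{i\in I}\gamma_i|a_i|\le w_K(a).\tag{7}$$
Taking $a$ to be a vector of signs shows that $W_m(\mathcal F)$ is at most twice the largest discrepancy of $\mathcal F$ on $m$ or fewer points. For functions of total variation at most 1, alternating signs give $W_m\le4$, and we recover Long's $O(1/m)$ rate. For the convex hull of the indicators of axis-parallel boxes in a fixed dimension $k$, Nikolov's discrepancy bound [19] gives error $O(\log^{k-1/2}(m)/m)$ in polynomial time.

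## 4 The PAC model

In this section we pass to a high-probability bound. Repeating the algorithm on independent samples, as in [18], would multiply the whole sample size by $\log(1/\delta)$. This is wasteful for classes with large box width, so we use the following result.

**Lemma 10 ([1])** *There is an absolute constant $C_1$ with the following property. Fix a target $f$ and a deterministic learning rule that is invariant under reordering its examples. Suppose its absolute errors never exceed $B$, and its leave-one-out errors sum to at most $\Lambda$ on every sequence of at most $n$ points labeled by $f$. Let $n$ be a multiple of 4, and let $g_t$ be the rule's hypothesis after the first $t$ of $n$ independent examples from $D$. Then, with probability at least $1-\delta$,*
$$\frac4{3n}\sum_{t=n/4}^{n-1}\int|g_t-f|\,dD\le\frac{C_1(\Lambda+B\ln(2/\delta))}{n}.$$

**Theorem 11** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $\mathcal F$ be a convex class of $[0,1]$-valued functions with an optimization oracle, let $0<\delta\le1/8$, and let $\eta\in(0,1)$. Given $m\ge1$ noise-free examples of any $f\in\mathcal F$ from any distribution $D$, the algorithm outputs $h$ such that, with probability at least $1-\delta$,*
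$$\int|h-f|\,dD\le C\,\epsilon(\mathcal F,m,\delta)+\eta.$$
*The hypothesis can be constructed and evaluated in time polynomial in $m$, $1/\eta$ and $\log(1/\delta)$.*

**Proof:** Write $W_j$ for $W_j(\mathcal F)$, and run $A^{\mathrm{cvx}}$ with a tolerance $\eta'$ to be chosen below. By the last assertion of Lemma 8, all its errors are at most $B=W_1+\eta'$. If $m\le4$ or $\ln(1/\delta)\ge m$, Proposition 1 gives $W_1=O(\epsilon(\mathcal F,m,\delta))$, and we are done.

Otherwise, condition on the first example, and let $n$ be the largest multiple of 4 below $m$. Consider the rule that outputs the expected prediction of $A^{\mathrm{cvx}}$, viewed as a function of the remaining examples. It is deterministic and invariant under reordering. By Lemma 8 and Jensen's inequality, it satisfies the hypotheses of Lemma 10 with $\Lambda=C_0W_m+\eta'$. Let $g$ be the average of $g_{n/4},\dots,g_{n-1}$. With probability at least $1-\delta/2$,
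$$\int|g-f|\,dD=O\Big(\frac{W_m+W_1\ln(1/\delta)}{m}+\eta'\Big).$$
By Proposition 1, this is $O(\epsilon(\mathcal F,m,\delta)+\eta')$.

To approximate $g$, store $r$ independent pairs, each consisting of a uniform $t\in\{n/4,\dots,n-1\}$ and a random seed for $A^{\mathrm{cvx}}$. Let $h$ be the average of the $r$ resulting hypotheses. Given the examples, $\mathbf E\int|h-g|\,dD\le r^{-1/2}$, and changing one pair changes the integral by at most $1/r$. By the bounded differences inequality, some $r=O(\eta^{-2}\log(1/\delta))$ makes the integral at most $\eta/2$ with probability at least $1-\delta/2$. Taking $\eta'$ to be a sufficiently small constant multiple of $\eta$ finishes the proof. □

## 5 Lower bounds

The first proposition adapts the usual shattering argument (see [25]) to boxes with unequal sides.

**Proposition 1** *For every convex $\mathcal F$, every $m\ge1$ and every $0<\delta\le1/8$,*
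$$M(\mathcal F,m)\ge\frac{W_m(\mathcal F)}{8m},$$
$$\epsilon(\mathcal F,m,\delta)\ge\max\Big\{\frac{W_m(\mathcal F)}{16m},\ \frac{W_1(\mathcal F)}{12}\min\Big\{1,\frac{\ln(1/\delta)}m\Big\}\Big\}.$$

**Proof:** Take a box counted by $W_m(\mathcal F)$, with example $(x_0,y_0)$, points $x_1,\dots,x_k$ and positive sides $\gamma_1,\dots,\gamma_k$. The points $x_0,\dots,x_k$ are distinct. A convex set has the same interior as its closure. So after shrinking the box arbitrarily little, each vertex is realized by some $f\in\mathcal F$ with $f(x_0)=y_0$.

Choose the target by choosing a uniform vertex. Let $D$ put mass $1/(2m)$ on each of $x_1,\dots,x_k$ and the rest on $x_0$. The error of a hypothesis $h$ is at least
$$E=\frac1{2m}\sum_i\min\{\gamma_i,|h(x_i)-f(x_i)|\}.$$
With at most $m$ examples, each $x_i$ is unseen with probability at least $1/2$. In that case its label is independent of the sample, and its term in the sum has conditional expectation at least $\gamma_i/2$.

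Put $\Gamma=\frac1{2m}\sum_i\gamma_i$. We have shown that $\mathbf EE\ge\Gamma/4$, which gives the bound on $M$. Since $E\le\Gamma$, we also have $\Pr(E\ge\Gamma/8)\ge1/7>\delta$. This gives the first bound on $\epsilon$.

For the second, take two functions that agree at $x_0$ and differ by $\gamma$ at $x_1$. Give $x_1$ mass
$$p=\min\Big\{\frac12,\frac{\ln(1/(4\delta))}{2m}\Big\}\ge\frac16\min\Big\{1,\frac{\ln(1/\delta)}m\Big\},$$
and give $x_0$ the rest. The sample misses $x_1$ with probability at least $e^{-2pm}\ge4\delta$. For one of the two targets, the error is therefore at least $p\gamma/2$ with probability at least $2\delta$. Let $\gamma$ approach $W_1(\mathcal F)$. □

The second proposition shows that aggregating arbitrary consistent hypotheses cannot replace our algorithm. It also shows that the restriction to noise-free labels matters.

**Proposition 2** *For every positive integer $L$ there are a finite set $X$, a convex class $\mathcal F$ on $X$ and a sample size $m$ such that $M(\mathcal F,m)\le8C_0/m$ and the following hold.*

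*(a) There are a rule for choosing a consistent member of $\mathcal F$, a target and a distribution for which the pointwise mean or median of the rule's outputs on any finite collection of subsamples has expected error at least $L/(30m)$.*

*(b) For every algorithm using $m$ examples, there is a distribution on $X\times[0,1]$ under which some member of $\mathcal F$ has absolute error at most $1/m$, while the algorithm has expected error at least $L/(30m)$.*

**Proof:** Build disjoint layers $X_1,\dots,X_L$ in order. Writing $Y_j$ for the union of the layers before $X_j$, put
$$r_j=40L^42^{|Y_j|},\qquad X_j=\{-1,1\}^{Y_j}\times\{1,\dots,r_j\},\qquad\theta_j=L\sqrt{10|X_j|}.$$
Then $r_j/L=2\theta_j$. Let $X$ be the union of the layers, and let $m=|X|/10$.

Say that $(\xi,t)\in X_j$ *accepts* $S\subseteq X$ if
$$\Big|\sum_{x\in S\cap X_k}\xi(x)\Big|\le\theta_k\quad\text{for all }k<j.$$
This depends only on $S\cap Y_j$. By Chebyshev's inequality and a union bound, any $S$ is rejected by at most a fraction $1/(10L)$ of each layer. Call $S$ *admissible* if all its elements accept it. Let $f_S$ equal $1/|X_j|$ on $S\cap X_j$ for each $j$, and zero off $S$. Let $\mathcal F$ be the convex hull of the $f_S$ with $S$ admissible.

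We claim that $W_m(\mathcal F)\le4$. Suppose the restriction of $\mathcal F$ to $U\subseteq X$ contains a box with sides $\gamma(x)$. Choose $v\in\{-1,1\}^X$ uniformly. Define, in order of increasing $j$,
$$I_j=\{(\xi,t)\in X_j:\xi=v\text{ on }U_1\cup\dots\cup U_{j-1}\},\qquad U_j=U\cap I_j.$$
Put $a(x)=v(x)|X_j|/|I_j|$ for $x\in U_j$, and $a(x)=0$ outside these sets.

Given the signs on the layers before $X_k$, a fixed $\xi$ agrees with $v$ on $U_k$ with probability $2^{-|U_k|}$. Also $|X_j|/|I_j|=\prod_{k<j}2^{|U_k|}$. Hence $\mathbf E|a(x)|=1$ for every $x\in U$.

Fix $v$ and an admissible $S$. Then $\langle a,f_S\rangle=\sum_jt_j$, where
$$t_j=\frac1{|I_j|}\sum_{x\in S\cap U_j}v(x),\qquad|t_j|\le\frac{|S\cap I_j|}{|I_j|}\le1.$$
Suppose that $|t_k|>1/L$ and $j>k$. For a uniform $(\xi,t)\in I_j$, the sum $\sum_{x\in S\cap X_k}\xi(x)$ has variance at most $|X_k|$. Its mean has absolute value $|t_k||I_k|>r_k/L=2\theta_k$. So at most a fraction $1/(10L^2)$ of $I_j$ accepts $S$, and therefore $|t_j|\le1/L$.

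Thus at most one $|t_j|$ exceeds $1/L$, and $|\langle a,f_S\rangle|\le2$. By (7), $\sum_x\gamma(x)|a(x)|\le4$. Taking expectations proves the claim, and Theorem 9 gives $M(\mathcal F,m)\le8C_0/m$.

Any $R\subseteq X$ can be *pruned* to an admissible set: go through the layers in order, deleting each point that rejects what has been kept in the earlier layers. This deletes at most a fraction $1/(10L)$ of each layer. Let $D$ be uniform on $X$, so that each point is sampled with probability at most $1/10$.

For (a), take the target to be zero. On a subsample with zero labels, let the rule prune the complement of the subsample to a set $S$ and return $f_S$. For any collection of subsamples, at most a fifth of each layer is deleted in half or more of the prunings. At every other unsampled point of $X_j$, both the mean and the median are at least $1/(2|X_j|)$. The expected error is therefore at least $0.35L/|X|\ge L/(30m)$.

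For (b), label the points by $f_R$ for a uniformly random $R\subseteq X$. Pruning $R$ gives a member of $\mathcal F$ with error at most $1/(10|X|)$. At each unsampled point of $X_j$, every algorithm has expected error at least $1/(2|X_j|)$. So for some $R$ its expected error is at least $0.45L/|X|\ge L/(30m)$. □

## A Proof of Lemma 4

Assume that $\mathrm{vol}(A)>0$. Let $A_i$ be the projection of $A$ that omits coordinate $i$, and put
$$\sigma=\frac12\min_i\frac{\mathrm{vol}(A)}{\mathrm{vol}(A_i)}.$$
Intersect $A$ with a uniformly random translate of $\sigma\mathbf Z^k$, and join two points of the intersection if they are lattice neighbors. The expected number of vertices is $\mathrm{vol}(A)/\sigma^k$. Lines meet $A$ in intervals, so the expected number of edges in direction $i$ is at least
$$\frac{\mathrm{vol}(A)-\sigma\,\mathrm{vol}(A_i)}{\sigma^k}\ge\frac{\mathrm{vol}(A)}{2\sigma^k}.$$
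Some translate therefore gives a nonempty graph with at least $k/2$ times as many edges as vertices.

Encode each vertex $u$ by the bits $\mathbf 1[u_i>t]$, where $t$ ranges over the finitely many relevant midpoints between successive lattice values in coordinate $i$. The encoding is injective, and neighbors differ in one bit. By Lemma 1, at least $k/2$ bits are shattered. They belong to distinct coordinates, since two thresholds on one coordinate cannot be shattered.

By the observation preceding (1), a projection of $A$ contains a box with at least $k/2$ sides of length $\sigma$. Hence $\sigma\le2W(A)/k$. So for some $i$,
$$\mathrm{vol}(A)\le\frac{4W(A)}k\,\mathrm{vol}(A_i).$$
Since $W(A_i)\le W(A)$, induction on $k$ finishes the proof. □

## B Implementation of the algorithm of Lemma 8

We use two standard facts.

* Weak linear optimization and weak separation are polynomial-time equivalent for convex bodies contained in a known ball [12, Chapter 4].
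* If $\phi$ is convex and $\Lambda$-Lipschitz on $[-1,1]^N$, then the density proportional to $e^{-\phi}$ can be sampled to within total variation distance $\zeta$ using time and evaluations of $\phi$ polynomial in $N$, $\Lambda$ and $1/\zeta$ [3].

The sampler is a Metropolis walk on a grid. An evaluation error of $\zeta'$ changes each of its transition laws by $O(\zeta')$, so evaluations of inverse-polynomial accuracy suffice.

Let $\alpha$ be a sufficiently small constant multiple of $\eta/n$. Run the algorithm on $K'=K+[-\alpha,\alpha]^n$, with each label rounded to within $\alpha/2$. The oracle for $K$ gives an optimization oracle for $K'$, and hence a weak separation oracle. The rounded label vector $y$ is the center of a cube of radius $\alpha/2$ inside $K'$.

Each feasible set in (2) is contained in a cube of constant radius and, in its free variables, contains the cube of radius $\alpha/2$ around $\tilde y$. It has a weak separation oracle that checks the $O(n)$ leaves in turn. The inner cube ensures that tolerances grow by at most a factor polynomial in $n/\alpha$ in this reduction. Thus $\Psi_i$ and $w_{A^\ell}$ can be evaluated to any inverse-polynomial accuracy in polynomial time.

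As $V\ge\alpha$, the function $Nw_{A^\ell}/V$ has a Lipschitz constant polynomial in $n/\alpha$. So we can sample $Z$. To sample $\tau'$, fix $Z_{>i}$, sample all the other coordinates afresh from their log-concave conditional density, and keep coordinate $(i,\nu)$.

The random variables defining $s_i$ and $b_i$ are bounded in absolute value by 4, because $K'\subseteq[-1,2]^n$. By Hoeffding's inequality, polynomially many trials estimate all the required expectations to within $\alpha c^2$, except with probability at most $\alpha$. Since $W(K')\le3n$, the search can stop at the first $V\ge3n$. If that value too is rejected, some estimate has failed, and we predict arbitrarily.

Finally, compute the endpoints of $P_{\{i\}}K$ to within $\alpha$, and clip the prediction to the resulting interval and to $[0,1]$. This gives the last assertion of Lemma 8. Rounding, estimation, clipping and the failure event together add $O(n\alpha)$ to the expected total error. By (1), so does replacing $K$ by $K'$. Our choice of $\alpha$ makes the total excess over $C_0W(K)$ at most $\eta$. □
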